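# Online Control of Multi-Tier Cloud Resources under Changing Dependencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online provisioning of divisible resources arranged in $D\ge2$ tiers. Each resource must cover weighted sums of lower-tier resources, each workload can be split among at most $k$ resources, and all these requirements may change in every time slot. We assume that the resource caps suffice to cover fully loaded lower tiers. We prove that the optimal competitive ratio for operational plus reconfiguration cost is $\Theta(D\log 2k)$. The upper bound is deterministic and does not depend on the number of resources, the caps, the prices, or the time horizon; we make no claim about running time. The lower bound uses changing dependencies and at least exponentially many resources in $D$. It holds for randomized algorithms with any finite window of exact predictions.**

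## I. Introduction

Cloud resources come in tiers. Requests are handled by Virtual Machines (VMs), VMs run on servers, and servers draw on power and cooling equipment. Starting a resource is costly, so a controller may keep it running in case it is needed again, and must then keep everything that supports it running too. Two further features make this decision hard. First, a workload can often be sent to several clouds, and the controller must choose among them without knowing future prices. Second, the support relation itself changes, since VMs migrate and power feeds are reassigned.

Jiao et al. [12] model these requirements as "workload cover" and "resource cover" constraints. They analyze two resource types with a fixed pairing, and note that their model extends to more types with more complex dependencies. The ratio they state grows with the resource caps, and linearly with the number $k$ of clouds eligible for a workload. This raises a question: *with $D$ tiers and arbitrary, changing dependencies between them, what determines the cost of deciding online?*

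Existing results leave this open. General convex function chasing gives a ratio linear in the number of resources [15]. Buchbinder et al. [5] state a ratio logarithmic in that number, for one-to-one dependencies. For a fixed tree without operational costs, work on server problems gives an upper bound linear in the depth [6] and a lower bound logarithmic in the depth [3].

In this paper, we show that the answer is $\Theta(D\log 2k)$, for fractional allocations and under the cap assumption stated in Section II.

For the upper bound, we design Tail-Regularized Control (TRC). TRC maintains a distribution over feasible allocations, and applies the logarithmic regularizer to its tail probabilities rather than to the resource amounts. It pays at most 15 times the operational cost of any offline schedule, plus $O(D\log 2k)$ times that schedule's reconfiguration cost. For the problem of [12] with accurate current inputs, the ratio is $O(\log 2k)$, whatever the caps and the number of clouds.

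For the lower bound, we construct instances whose dependencies form disjoint chains in every slot and are rewired between slots. The rewiring is essential for such instances: if the chains stay fixed, a variant of TRC is $O(\log 2k)$-competitive at any depth.

## II. Model Formulation

### A. Models

**Resource and Tier:** Each resource $v$ in a finite set $\mathcal V$ has a tier $d(v)\in\{1,\dots,D\}$ and a finite cap $X_v$. In slot $t$ we allocate a real amount $x_{vt}\in[0,X_v]$, starting from $x_{v0}=0$.

**Workload Cover:** A workload cover requires $\sum_{v\in A}c_vx_{vt}\ge\lambda$, where $c_v>0$ and $|A|\le k$.

**Resource Cover:** A resource cover requires $x_{vt}\ge\sum_u\alpha_ux_{ut}$, where $\alpha_u\ge0$ and the sum ranges over resources with $d(u)<d(v)$. Each slot has its own finite list of covers of both kinds, with arbitrary coefficients. A resource may appear in any number of them.

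**Resource Cap:** We assume that the cap vector $X$ satisfies every cover of every slot.

**Price:** Resource $v$ has an operational price $a_{vt}\ge0$ in slot $t$ and a fixed reconfiguration price $b_v\ge0$.

### B. Problem Formulation

Let $K_t$ be the polytope of allocations that respect the caps and satisfy the covers of slot $t$. The problem is

$$
\begin{aligned}
\min\quad &\mathrm{Cost}(x)=\underbrace{\textstyle\sum_t\sum_v a_{vt}x_{vt}}_{\mathrm{Op}(x)}+\underbrace{\textstyle\sum_t\sum_v b_v(x_{vt}-x_{v,t-1})^+}_{\mathrm{Rec}(x)}\\
\text{s.t.}\quad &x_t\in K_t,\quad\forall t.
\end{aligned}
$$

An online algorithm learns $K_t$ and $a_t$ just before choosing $x_t$. It is $r$-competitive if, on every fixed input, its expected cost is at most $r$ times the offline optimum, plus a constant that may depend on the resources.

**The Edge-Core Problem:** The problem of [12] is a special case with $D=3$. There, edge cloud $i$ sends workload $s_{ij}$ to each core cloud $j\in\mathcal J_i$, subject to $\sum_js_{ij}\ge\lambda_i$. The VMs and servers must satisfy $s_{ij}\le x_{ij}\le z_{ij}$ at the edge and $s_{ij}\le y_{ij}\le w_{ij}$ at the core, with caps $X_{ij},Z_{ij},Y_{ij},W_{ij}$. We may assume $X_{ij}\le Z_{ij}$ and $Y_{ij}\le W_{ij}$. The objective depends only on the totals at each cloud.

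We put each $s_{ij}$ in tier 1, with zero prices and cap $\min\{X_{ij},Y_{ij}\}$. We put each cloud's VM total in tier 2 and its server total in tier 3, with the summed caps. The VM total covers the workload at that cloud, and the server total covers the VM total. The cap assumption holds whenever the instance is feasible, and $k=\max_i|\mathcal J_i|$. Feasible totals split back into per-link amounts: choose $x_{ij}\in[s_{ij},X_{ij}]$ and then $z_{ij}\in[x_{ij},Z_{ij}]$ with the required sums, and do the same at the core.

**Remark:** Without the cap assumption, no bound in terms of $D$ and $k$ exists. If a resource of cap $N-1$ must cover the sum of $N$ resources of cap 1, we obtain fractional paging, whose ratio is $\Omega(\log N)$ [11].

## III. Algorithm and Analysis

### A. Regularization Function

The algorithms of [5], [12] replace the reconfiguration cost by a divergence built from $(x+\varepsilon)\ln(x+\varepsilon)$. The shift $\varepsilon$ is an amount of resource, so the caps enter the ratio of [12]. We apply the same function to probabilities, where the shift has no unit.

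Let $\eta=1/(2k)$. For $p\in[0,1]$ and an auxiliary variable $y\in[-1,1]$, define

$$
g(p)=\frac{p^2}{p+\eta},\qquad R(p)=(p+\eta)\ln\Big(1+\frac p\eta\Big)-p,
$$

$$
f(y,p)=D\big(e^{y/D}g(p)+11R(p)\big),\qquad \Lambda=D\big(3+11\ln(1+2k)\big).
$$

**Lemma 1.** *The function $g$ is convex, $g(0)=g'(0)=0$, and $p-\eta\le g(p)\le p$. The function $f$ is jointly convex, $f(y,0)=0$, and $0\le f_p\le\Lambda$.*

*Proof.* The claims about $g$ follow from $g(p)=p-\eta+\eta^2/(p+\eta)$. We also have

$$
0\le g'(p)=\frac{p(p+2\eta)}{(p+\eta)^2}\le\min\Big\{1,\frac{2p}{p+\eta}\Big\},
$$

and $R'(p)=\ln(1+p/\eta)$. These give the bounds on $f_p$. Next, $f_{yy}=e^{y/D}g/D\ge0$, $f_{yp}=e^{y/D}g'$, and $f_{pp}\ge11D/(p+\eta)$. Hence

$$
f_{yy}f_{pp}-f_{yp}^2\ge e^{y/D}\frac{p^2}{(p+\eta)^2}\,(11-4e)\ge0.\qquad\blacksquare
$$

### B. Tail-Regularized Control

A *state* is a pair $Q=(y,P)$, where $y\in[-1,1]^{\mathcal V}$ and each $P_v:[0,\infty)\to[0,1]$ is nonincreasing and vanishes from $X_v$ on. It is *admissible at $t$* if some random allocation $Y$ with values in $K_t$ has the tails $P_v(s)=\Pr[Y_v>s]$. The admissible states form a convex set. Define

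$$
F(Q)=\sum_vb_v\int_0^{X_v}f\big(y_v,P_v(s)\big)\,ds,\qquad O_t(Q)=\sum_va_{vt}\int_0^{X_v}P_v(s)\,ds.
$$

We write $\langle\nabla F(Q),\cdot\rangle$ for the derivative of $F$, taken under the integral sign. By Lemma 1, the divergence

$$
B(Q,Q')=F(Q)-F(Q')-\langle\nabla F(Q'),Q-Q'\rangle
$$

is nonnegative. TRC starts from $Q_0=(0,0)$ and performs two steps in each slot.

- **TRC Step #1:** Choose a state $Q_t=(y_t,P_t)$ that minimizes $O_t(Q)+B(Q,Q_{t-1})$ among the states admissible at $t$.
- **TRC Step #2:** Compute $G_{vt}=\int_0^\infty g(P_{vt}(s))\,ds$ and $z_{vt}=e^{y_{vt}/D}G_{vt}$. Allocate
$$x_{vt}=\min\big\{X_v,\ 2e^{(2d(v)-1)/D}z_{vt}\big\}.$$

The minimum in Step #1 exists. The distributions on $K_t$ form a weakly compact set, weak convergence implies almost everywhere convergence of the tails, and so the objective is continuous by bounded convergence.

Two properties drive the design. First, $b_vz_{vt}$ is exactly the partial derivative of $F$ in $y_v$ at $Q_t$, which will bound the movement of $z$. Second, since $|y_{vt}|\le1$,

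$$
\min\big\{X_v,\ 2e^{(2d(v)-2)/D}G_{vt}\big\}\ \le\ x_{vt}\ \le\ 2e^{2d(v)/D}G_{vt}.\tag{1}
$$

Thus every tier has its own band of multipliers, which lies above the bands of all lower tiers.

To prove feasibility, we use a classical property of convex distortions [14].

**Lemma 2.** *On bounded nonnegative random variables, $G(Y)=\int_0^\infty g(\Pr[Y>s])\,ds$ is monotone, positively homogeneous, and superadditive.*

*Proof.* For $\theta\in[0,1]$, let $G_\theta(Y)$ be the infimum of $\mathbb E[\chi Y]$ over random variables $\chi\in[0,1]$ with mean $1-\theta$. As an infimum of monotone linear functionals, $G_\theta$ has all three properties.

For every $s$, we have $\mathbb E[\chi\mathbf 1_{Y>s}]\ge(\Pr[Y>s]-\theta)^+$. Equality holds for all $s$ at once when $\chi$ selects the lowest values of $Y$, splitting an atom if necessary. Hence $G_\theta(Y)=\int_0^\infty(\Pr[Y>s]-\theta)^+ds$. Finally, $g(p)=\int_0^1(p-\theta)^+g''(\theta)\,d\theta$, so $G=\int_0^1G_\theta\,g''(\theta)\,d\theta$ with $g''\ge0$. ∎

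**Theorem 1.** *The allocation $x_t$ of TRC belongs to $K_t$.*

*Proof.* We drop the index $t$. Let $Y$ be a random feasible allocation with tails $P$, so that $G_v=G(Y_v)$.

Consider a resource cover $x_v\ge\sum_u\alpha_ux_u$. If $x_v=X_v$, it holds by the cap assumption. Otherwise, Lemma 2 gives $G_v\ge\sum_u\alpha_uG_u$. Using (1) and $d(u)\le d(v)-1$,

$$
x_v\ge2e^{(2d(v)-2)/D}\sum_u\alpha_uG_u\ge\sum_u\alpha_ux_u.
$$

Now consider a workload cover $\sum_{v\in A}c_vx_v\ge\lambda$. Let $A'=\{v\in A:x_v<X_v\}$ and $\lambda'=\lambda-\sum_{v\in A\setminus A'}c_vX_v$. We may assume $\lambda'>0$. Feasibility of $Y$ gives $\sum_{v\in A'}c_vY_v\ge\lambda'$, and therefore $\sum_{v\in A'}\min\{c_vY_v,\lambda'\}\ge\lambda'$. Taking expectations and using $g(p)\ge p-\eta$,

$$
\sum_{v\in A'}c_vG_v\ge\sum_{v\in A'}c_v\int_0^{\lambda'/c_v}\big(P_v(s)-\eta\big)\,ds\ge\lambda'-k\eta\lambda'=\frac{\lambda'}2.
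$$

By (1), $x_v\ge2G_v$ for $v\in A'$, so the cover holds. ∎

### C. Competitive Analysis

Fix any feasible schedule $x^*$. Let $Q_t^*=(0,P_t^*)$, where $P^*_{vt}(s)=\mathbf 1_{s<x^*_{vt}}$. This state is admissible at $t$, and $Q_0^*=Q_0$. With $z_0=0$, we prove the following chain:

$$
\mathrm{Cost}(x)\le15\sum_t\Big(O_t(Q_t)+\sum_vb_v|z_{vt}-z_{v,t-1}|\Big)\tag{2a}
$$

$$
\le15\Big(\mathrm{Op}(x^*)+\sum_t\big(B(Q_t^*,Q_{t-1})-B(Q_t^*,Q_t)\big)\Big)\tag{2b}
$$

$$
\le15\big(\mathrm{Op}(x^*)+\Lambda\,\mathrm{Rec}(x^*)\big).\tag{2c}
$$

For (2a), note that $x_{vt}\le2e^2\int P_{vt}$ by (1) and Lemma 1. Moreover, $x_{vt}$ is a fixed $2e^2$-Lipschitz function of $z_{vt}$, and $2e^2<15$. Lemmas 3 and 4 give (2b) and (2c), respectively.

**Lemma 3.** *For every $t$,*

$$
O_t(Q_t)+\sum_vb_v|z_{vt}-z_{v,t-1}|\le O_t(Q_t^*)+B(Q_t^*,Q_{t-1})-B(Q_t^*,Q_t).
$$

*Proof.* Let $\Delta=\nabla F(Q_t)-\nabla F(Q_{t-1})$. For any admissible $Q'$, differentiating the objective of Step #1 along the segment from $Q_t$ to $Q'$ gives

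$$
O_t(Q_t)\le O_t(Q')+\langle\Delta,Q'-Q_t\rangle.
$$

We choose $Q'=(y',P_t^*)$ with $y'_v=-\mathrm{sign}(z_{vt}-z_{v,t-1})$. Then $O_t(Q')=O_t(Q_t^*)$. The $y_v$-component of $\Delta$ is $b_v(z_{vt}-z_{v,t-1})$, so

$$
\langle\Delta,Q'-Q_t\rangle=\langle\Delta,Q_t^*-Q_t\rangle-\sum_vb_v|z_{vt}-z_{v,t-1}|.
$$

Expanding the definition of $B$ gives

$$
\langle\Delta,Q_t^*-Q_t\rangle=B(Q_t^*,Q_{t-1})-B(Q_t^*,Q_t)-B(Q_t,Q_{t-1}),
$$

and the last divergence is nonnegative. ∎

**Lemma 4.** *$\sum_t\big(B(Q_t^*,Q_{t-1})-B(Q_t^*,Q_t)\big)\le\Lambda\,\mathrm{Rec}(x^*)$.*

*Proof.* Since $B\ge0$ and $B(Q_0^*,Q_0)=0$, the sum is at most

$$
\sum_t\big(B(Q_t^*,Q_{t-1})-B(Q_{t-1}^*,Q_{t-1})\big)
=\sum_{t,v}b_v\int_{x^*_{v,t-1}}^{x^*_{vt}}\Big(f(0,1)-f_p\big(y_{v,t-1},P_{v,t-1}(s)\big)\Big)ds.
$$

By Lemma 1, both $f(0,1)$ and $f_p$ lie in $[0,\Lambda]$. A unit increase of $x_v^*$ therefore contributes at most $b_vf(0,1)$, and a unit decrease at most $b_v(\Lambda-f(0,1))$. Each resource starts at zero, so its total decrease is at most its total increase. ∎

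**Theorem 2.** *For every feasible schedule $x^*$, TRC pays at most $15\,\mathrm{Op}(x^*)+15\Lambda\,\mathrm{Rec}(x^*)$. It is therefore $O(D\log2k)$-competitive with no additive constant. In particular, it is $O(\log 2k)$-competitive for the edge-core problem of Section II-B.*

**Remark:** Suppose that the covers are known exactly, but the operational prices are known only through predictions $\hat a_{vt}\in[\delta_la_{vt},\delta_ua_{vt}]$. We run TRC on the prices $\hat a/\delta_l$, which lie between $a$ and $(\delta_u/\delta_l)a$. Theorem 2 then gives the ratio $O(\delta_u/\delta_l+D\log2k)$, so the price error enters additively.

The factor $D$ disappears when the dependencies are fixed and involve no sums.

**Theorem 3.** *Suppose that the resource covers are the same in all slots and each has the form $x_v\ge\alpha x_u$. Then there is an $O(\log2k)$-competitive algorithm, for any number of tiers.*

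*Proof.* Compute $Q_t$, $G_t$, and $z_t$ with $D$ replaced by 1. Lemmas 3 and 4 do not use the tiers, so they still apply. Starting from $z'_0=0$, let $z'_{vt}$ be the median of $G_{vt}/e$, $z'_{v,t-1}$, and $eG_{vt}$. Allocate $\min\{X_v,2ez'_{vt}\}$.

For a cover $x_v\ge\alpha x_u$, Lemma 2 gives $G_{vt}\ge\alpha G_{ut}$ in every slot. The median is monotone and homogeneous, so $z'_{vt}\ge\alpha z'_{ut}$ by induction. Also $2G_{vt}\le2ez'_{vt}\le2e^2G_{vt}$. Feasibility and the bound on operational cost now follow as before.

Since $z_{vt}\in[G_{vt}/e,\,eG_{vt}]$, the point $z'_{vt}$ lies between $z'_{v,t-1}$ and $z_{vt}$. Hence

$$
|z'_{vt}-z'_{v,t-1}|+|z'_{vt}-z_{vt}|\le|z'_{v,t-1}-z_{v,t-1}|+|z_{vt}-z_{v,t-1}|.
$$

Summing over $t$ shows that $z'_v$ moves no more than $z_v$, so (2a) holds as well. ∎

## IV. Lower Bound

**Theorem 4.** *For all $D\ge2$ and $k\ge1$, there is a set of resources on which every randomized online algorithm has competitive ratio $\Omega(D\log2k)$. This holds with unit caps, unit reconfiguration prices, and operational prices and workloads in $\{0,1\}$. In each slot, the resource covers have the form $x_v\ge x_u$ and form perfect matchings between consecutive tiers. The bound also holds with any finite window of exact predictions.*

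We attach slowly moving random heights to the resources. Workload arrives when a height is large, and a resource is charged when its height is zero. Resources are matched only when their heights agree now and at all later times. An offline schedule that depends only on present and future heights is unaffected by these matchings. An online algorithm, however, sees resources that came from different heights matched together. Unless it reconfigures, its allocation spreads to lower heights with each tier, until it reaches height zero.

### A. Instance Setup

**Height Process:** Let $L=2^q$ be the largest power of two with $6L-4\le D$, so that $L>D/12$. Let $\gamma=1+1/L$, so that $2\le\gamma^L\le e$. For $n=0,\dots,q$, set $w_n=8^{-n-1}$. Set $\ell_n=2^n$ for $n<q$, and $\ell_q=\infty$.

In one step, a height $h\in\{0,1,2,\dots\}$ drops to $(h-\ell_n)^+$ with probability $w_n$. It rises by one with probability

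$$
\rho=L\sum_nw_n(1-\gamma^{-\ell_n}),
$$

and otherwise it stays. Since $L(1-\gamma^{-\ell_n})\le2^n$, we have $\rho\le1/6$. Also $\sum_nw_n\le1/7$, so the height stays with probability at least $1/2$. The definition of $\rho$ gives

$$
\rho\gamma+\sum_nw_n\gamma^{-\ell_n}=\rho+\sum_nw_n.
$$

This is the balance equation for the weights $\gamma^{-h}$ at every $h\ge1$. Balance at zero follows from conservation of mass, so these weights are stationary.

**Truncation:** We restrict the heights to $\{0,\dots,S\}$ by redirecting the upward step from $S$. It now lands at $h\le S$ with probability proportional to the stationary flow from the heights above $S$ into $h$. The flows across this cut were equal in both directions, so $\pi(h)\propto\gamma^{-h}$ is stationary for the finite chain. Let $M$ be its transition matrix. All entries of $\pi$ and $M$ are rational.

Let $H=L(1+\lfloor\ln k\rfloor)$, so that $H=\Omega(D\log2k)$ and $\gamma^{-H}\ge1/(ek)$. We choose $S\ge2$ large enough that

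$$
\pi(\{h\ge H\})\ge\frac1{3k},\qquad\pi(\{h>S-L\})\le\frac1{2kL},\tag{3}
$$

and set $T=LS$.

**Sites:** Let $\sigma_t=(h_t^1,\dots,h_t^k)$ consist of $k$ independent stationary copies of the chain, which we call *lanes*. By rationality, for some integer $m$ we can generate this process as $\sigma_1=\Phi_1(\omega_1)$ and $\sigma_{t+1}=\Phi(\sigma_t,\omega_{t+1})$. Here $\Phi_1$ and $\Phi$ are fixed maps, and the letters $\omega_t$ are independent and uniform in $\mathbb Z_m$.

We create one *site* for every $c\in\mathbb Z_m^T$. It has a resource $(c,i,j)$ for each lane $i\le k$ and each tier $j\le6L-4$. We draw independent uniform $\zeta_1,\dots,\zeta_T\in\mathbb Z_m$, and drive site $c$ by the letters $\omega_t=c_t+\zeta_t$. For every fixed $\zeta$, a uniformly random site follows the stationary process.

**Cohorts:** Two sites belong to the same *cohort* at time $t$ if they have the same $\sigma_t$ and the same $(c_{t+1},\dots,c_T)$. Their heights then agree at all times from $t$ on.

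**Inputs:** Slot $t$ has the following covers and prices.

- Each cohort is permuted uniformly at random, using fresh randomness. If $c$ is mapped to $c'$, we require $x_{(c',i,j+1),t}\ge x_{(c,i,j),t}$ for every lane $i$ and every $j<6L-4$.
- At each site $c$ with $\max_ih^i_t\ge H$, we require $\sum_ix_{(c,i,1),t}\ge1$.
- Resource $(c,i,j)$ has operational price 1 if $h_t^i=0$ at site $c$, and price 0 otherwise.

The inputs up to slot $t$ do not depend on $\zeta_{t+1},\dots,\zeta_T$.

### B. Cost Bounds

We measure all costs per site, that is, divided by $m^T$.

**Lemma 5.** *For every outcome, some feasible schedule has no operational cost and has reconfiguration cost at most $12T/H$.*

*Proof.* At each site we select at most one lane $I_t$, working backward in time and starting with no selection at $T+1$. If lane $I_{t+1}$ exists and has positive height at $t$, we keep it. Otherwise, we select the first lane of height at least $H$, if there is one, and call this a *pickup*. We allocate one unit to every tier of lane $I_t$, and nothing elsewhere.

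The selection $I_t$ depends only on $\sigma_t,\dots,\sigma_T$, so it is constant on each cohort and the resource covers hold. The workload covers hold by construction, and no allocated resource has a positive price. The reconfiguration cost is at most $6L$ per pickup.

To count pickups, consider a uniformly random site and condition on $\sigma_{t+1},\dots,\sigma_T$. Take a lane whose height at $t+1$ lies in $[1,S-L]$. By stationarity, its height at $t$ is one lower with probability $\rho\gamma$, is $\ell_n$ higher with probability $w_n\gamma^{-\ell_n}$ for $n<q$, and is otherwise the same. Its expected backward decrease is therefore

$$
\sum_{n<q}w_n\Big((L+1)(1-\gamma^{-\ell_n})-\ell_n\gamma^{-\ell_n}\Big)+w_q(L+1).
$$

Since $1-\gamma^{-\ell}\le\ell/(L+1)$, the $n$th bracket is at most $\ell_n^2/L=4^n/L$. Also $L+1\le2\cdot4^q/L$. The expected decrease is thus at most $(2/L)\sum_nw_n4^n\le1/(2L)$.

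A lane above $S-L$ decreases backward by at most one. By (3), such a lane exists with probability at most $1/(2L)$.

Let $Z_t$ be the height of lane $I_t$, or zero if no lane is selected. Going backward, $Z$ gains at least $H$ at each pickup. Apart from these gains, it loses at most $1/L$ per step in expectation. Since $Z_{T+1}=0$ and $Z_1\le S$, the expected number of pickups is at most $(S+T/L)/H=2T/(LH)$. ∎

For an online algorithm, let $\mathrm{Op}_t$ be its expected operational cost in slot $t$. Let $\mathrm{Mov}_t$ be the expectation of $\sum_v|x_{vt}-x_{v,t-1}|$. Both are measured per site.

**Lemma 6.** *For every $t<T$, we have $\mathrm{Op}_t+32\,\mathrm{Mov}_{t+1}\ge1/4$.*

*Proof.* Choose a site $c$ uniformly at random, and let $c'$ be its image under the permutation of slot $t+1$. Then $c'$ is also uniform. Fix a lane $i$ and omit it from the notation. Define

$$
u_j(h)=\mathbb E\big[x_{(c,j),t}\mid h_t(c)=h\big],\qquad \delta_j(c)=|x_{(c,j),t+1}-x_{(c,j),t}|.
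$$

*One tier.* For heights with $M(h,h')>0$, let $\mathcal E(h,h')$ be the event that, between $t$ and $t+1$, site $c$ moves from $h$ to $h'$ while site $c'$ stays at $h'$.

Given $\zeta$, the earlier permutations, and the algorithm's coins, $c$ and $c'$ are independent uniform members of a common cohort at $t+1$. In every such cohort at height $h'$, the fraction of sites that came from $h$ is $\pi(h)M(h,h')/\pi(h')$. This is because the other lanes and the later letters are independent of lane $i$ up to time $t+1$. Consequently,

$$
\Pr[\mathcal E(h,h')]=\pi(h)M(h,h')M(h',h')\ge\tfrac12\pi(h)M(h,h').\tag{4}
$$

It also follows that, once the transition of one of the two sites is fixed, conditioning on the transition of the other does not change the distribution of the first site's allocation at $t$. Moreover, $\zeta_{t+1}$ is independent of all decisions up to slot $t$. Given a site's height at $t$, its next height is therefore independent of its allocation at $t$. Hence, conditional on $\mathcal E(h,h')$, the mean of $x_{(c,j),t}$ is $u_j(h)$ and the mean of $x_{(c',j+1),t}$ is $u_{j+1}(h')$.

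The resource cover of slot $t+1$ implies $x_{(c,j),t}\le x_{(c',j+1),t}+\delta_j(c)+\delta_{j+1}(c')$. Thus

$$
u_j(h)\le u_{j+1}(h')+\mathbb E\big[\delta_j(c)+\delta_{j+1}(c')\mid\mathcal E(h,h')\big].\tag{5}
$$

*All tiers.* Fix the following list of drops. For $n=0,\dots,q-1$ in order, take the drop $\ell_n$ exactly $3L/2^n$ times. Then take $\ell_q=\infty$ once. The list has $6L-5$ entries. From each starting height $r_1$, apply the drops in order to obtain a path $r_1,r_2,\dots$, and stop on first reaching zero. This happens by index $6L-4$.

Suppose that $r_j\ge1$ and that the $j$th drop is $\ell_n$. The path has already descended by at least $3Ln$, and $\gamma^{3Ln}\ge8^n$. By (4),

$$
\pi(r_1)\le8^{-n}\pi(r_j)=8w_n\pi(r_j)\le16\Pr[\mathcal E(r_j,r_{j+1})].\tag{6}
$$

For fixed $j$, different paths with $r_j\ge1$ have different values of $r_j$, so these events are disjoint. In addition, the paths that first reach zero at index $j+1$ have total weight

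$$
\sum\pi(r_1)\le8^{-n}\pi(0)\sum_{r=1}^{\ell_n}\gamma^{-r}\le8^{-n}2^n\pi(0)\le\pi(0).\tag{7}
$$

The path that starts at zero also has weight $\pi(0)$.

We now chain (5) along each path, multiply by $\pi(r_1)$, and sum over $r_1$. By (6) and (7),

$$
\mathbb E[x_{(c,1),t}]=\sum_h\pi(h)u_1(h)\le\pi(0)\sum_ju_j(0)+32\sum_j\mathbb E[\delta_j(c)].
$$

Summed over the lanes, the right side equals $\mathrm{Op}_t+32\,\mathrm{Mov}_{t+1}$. The summed left side is at least the probability that $c$ receives a workload. By (3), this probability is at least $1-e^{-1/3}>1/4$. ∎

*Proof of Theorem 4.* Play $N$ independent rounds of the construction on the same resources. Lemma 6 holds in every round, and the algorithm's total movement is at most twice its reconfiguration cost. Its expected cost per site is therefore at least $N(T-1)/256\ge NT/512$. By Lemma 5, the offline cost per site is always at most $12NT/H$. Letting $N$ grow removes any additive constant, so the competitive ratio is at least $H/6144=\Omega(D\log2k)$.

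For a prediction window of $W$ slots, repeat every slot $W+1$ times. At the first copy, the window contains only copies of that slot. The decisions at the first copies thus define an online algorithm without predictions, whose cost is no larger. The schedule of Lemma 5 has no operational cost, so repetition leaves its cost unchanged. ∎

## V. Related Work

For clouds and data centers, Tu et al. [17] coordinated servers with on-site generators. Jiao et al. applied regularization to multi-tier cloud networks [13], and then to inter-dependent edge and core resources with inaccurate predictions [12], which is the source of our model. Shi et al. [16] combined regularization with look-ahead for covering constraints.

For general online optimization, Buchbinder et al. [5] introduced the regularization framework. They state an $O(\log|\mathcal V|)$ ratio for covering constraints and precedence constraints $x_v\ge x_u$, and Theorem 3 is close in spirit to their work. Bhattacharya et al. [2] obtained a ratio logarithmic in the sparsity of the covering constraints, while allowing packing constraints to be violated by a fixed factor. Sellke [15] gave a ratio linear in the dimension for arbitrary convex functions.

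For hierarchical problems, Dallot et al. [10] studied caching with a fixed dependency graph. On a fixed tree where each resource covers the sum of its children, our model without operational prices is a fractional form of the infinite server problem [9]. Buchbinder et al. [6] gave a fractional $O(D)$-competitive algorithm on trees of depth $D$ when the online algorithm has twice as many servers as the optimum. Bienkowski et al. [3] proved an $\Omega(\log D)$ lower bound, even with unlimited servers.

Several of our tools come from earlier work. The function $R$ is the shifted entropy of [5]. Distributions over resource levels appear in [1], and entropic regularization of individual levels appears in [4]. Lemma 2 is a case of Schmeidler's superadditivity result [14]. The residual workload in Theorem 1 follows the knapsack-cover idea of [7], and Lemma 3 uses the three-point identity of [8]. The height process is a reflected random walk of a kind familiar from queueing theory. To our knowledge, what is new here is the use of a convex distortion to preserve the dependencies, the auxiliary variable that bounds its movement, and the cohort construction.

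These works do not give a bound independent of the number of resources for general dependencies, nor a matching lower bound. Our instances are large enough that Theorem 4 does not conflict with a bound in terms of $\log|\mathcal V|$. It does show that $|\mathcal V|$ cannot be replaced by $k$ in such a bound once the precedence constraints may change.

## VI. Conclusion

We have shown that, for divisible resources whose caps can cover fully loaded lower tiers, online control with $D\ge2$ tiers, $k$-way workloads, and changing dependencies has optimal competitive ratio $\Theta(D\log2k)$. Our analysis leaves two matters unsettled. Step #1 of TRC optimizes over distributions, and we have not shown that it can be implemented in polynomial time. For fixed dependencies that involve sums, Theorem 2 applies but Theorem 4 does not, so the dependence on $D$ may be smaller there.
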